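# Three Redundant Neurons Cost a Logarithm: The Exact Risk of Learning Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a two-layer ReLU network with bounded weights can be learned from $N$ noisy samples with Gaussian input in $\mathbb R^d$. Parameter counting suggests a risk of order $1/N$, while covering numbers give $O(\log N/N)$. We close this gap and find the leading constants. For unit noise variance, the minimax risk at width $n$ is $\big(\frac{2(d-1)}3\lfloor n/3\rfloor+o(1)\big)\frac{\log N}N$. We also determine the error of least squares at every fixed non-degenerate teacher when the student has $k$ redundant neurons. It is asymptotic to $\frac{2(d-1)}3\lfloor k/3\rfloor\frac{\log N}N$ for $k\ge3$. It is asymptotic to $2k\frac{\log\log N}N$ for $k\in\{1,2\}$, and for every $k\ge1$ if the output weights are nonnegative. Thus the $C/N$ law for maximum likelihood in analytic singular models fails for ReLU networks, already with one redundant neuron. Our starting point is the cubic relation between loss and neuron separation that Xu and Du used to explain slow gradient descent. We extend it to signed clusters of neurons and use it to bound the local metric entropy of the model sharply.

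## 1 Introduction

Neural networks usually have more neurons than the target function needs. Xu and Du (2023) showed that this has a price in optimization: redundant ReLU neurons turn the linear convergence of gradient descent into a $\Theta(T^{-3})$ rate. Their analysis concerns the population loss, with no sampling and no noise.

We ask about the statistical price, which remains even if optimization is perfect. For analytic models with compact parameter sets, singular learning theory says that redundancy only changes the constant in a $C/N$ learning curve (Watanabe, 2009, Theorem 6.4). That theory does not cover ReLU, and we show that its conclusion fails there:

> *Every three redundant ReLU neurons add $\frac{2(d-1)}3\cdot\frac{\log N}{N}$ to the error of least squares.*

Fix $d\ge2$ and $B>0$, and consider the class
$$\mathcal F_n=\Big\{x\mapsto\sum_{i=1}^nc_i[u_i^\top x]_+\ :\ |u_i|=1,\ |c_i|\le B\Big\}.$$
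By homogeneity, this is the class of two-layer networks with a norm bound on the weights of each neuron. Let $\mathcal F_n^+$ be the subclass with all $c_i\ge0$, which is the architecture of Xu and Du with a norm bound. We observe $N$ independent samples
$$Y_i=f^*(x_i)+\xi_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \xi_i\sim\mathcal N(0,1),$$
with noise independent of the inputs. The error of an estimate $\hat f$ is $\|\hat f-f^*\|^2=\mathbb E_x(\hat f(x)-f^*(x))^2$. Throughout,
$$\kappa_d:=\tfrac23(d-1).$$

**Theorem 1 (Least Squares, Informal).** *Let the teacher have $m\ge1$ distinct neurons and the student $n=m+k$, with $k\ge1$. The least squares estimator satisfies $N\|\hat f-f^*\|^2/\rho_N\to1$ in probability, where*
$$\rho_N=\begin{cases}\kappa_d\lfloor k/3\rfloor\log N&\text{for }\mathcal F_n\text{ with }k\ge3,\\ 2k\log\log N&\text{for }\mathcal F_n\text{ with }k\le2,\text{ and for }\mathcal F_n^+.\end{cases}\tag{1}$$

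**Theorem 2 (Minimax Risk, Informal).** *The smallest worst-case risk over $\mathcal F_n$ that any estimator can achieve is $(\kappa_d\lfloor n/3\rfloor+o(1))\log N/N$.*

Theorem 1 describes one estimator at each fixed teacher. Theorem 2 shows that no estimator avoids the logarithm uniformly. We note three consequences.

- To our knowledge, these are the first exact leading constants for either problem. The logarithm in the usual covering bound is necessary precisely when $n\ge3$.
- The likelihood ratio statistic for redundant ReLU neurons diverges even though the weights are bounded. It is also asymptotic to $\rho_N$ (Theorem 11).
- For selecting the width by penalized least squares, the critical penalty is $\frac29(d-1)\log N$ per neuron (Corollary 13).

All limits are taken as $N\to\infty$ with $d,n,B$ fixed. We do not treat biases or unbounded weights.

### 1.1 Related Works

Xu and Du (2023) study one teacher neuron and students $w_i$ with output weights equal to one. They prove $|w_i|^2\theta_i^3\le30\pi L$, where $\theta_i$ is the angle to the teacher and $L$ is the loss. They then track pairwise distances between students to bound the convergence rate from below. This cubic law and the pairwise viewpoint are the ideas we build on. The decomposition of the residual into an averaged neuron and a remainder, and the use of test functions to bound the loss from below, appear in Zhou, Ge and Jin (2021).

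Divergent likelihood ratios in unidentifiable models go back to Hartigan (1985). Fukumizu (2003) used nearly orthogonal directions to prove a $\log N$ lower bound for sigmoidal networks with unbounded weights and two redundant units. Our lower bounds use the same principle. Murfet et al. (2020) discuss Watanabe's $C/N$ law for neural networks and point out that the ReLU loss is not analytic. Nagayasu and Watanabe (2023) bound the Bayesian free energy of ReLU networks, but do not treat point estimators. Rynkiewicz (2019) approaches the training error of ReLU networks through Donsker classes. In our setting that statistic is not tight.

The closest statistical result is by Shen, Han and Han (2022), who find minimax rates for univariate free-knot splines up to constant factors. For continuous piecewise linear functions, they show a transition from $\log\log N$ to $\log N$ at three knots, which disappears under convexity. The role of the number three and of positivity was therefore known in one variable. Our results give sharp constants in every dimension, show that the effect survives bounded weights, and determine the error at each fixed teacher. For multivariate networks, the standard covering argument gives $O(nd\log N/N)$; see, for example, Schmidt-Hieber (2020).

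**Paper Organization.** Section 2 explains the main ideas and Section 3 fixes notation. Section 4 develops the upper bounds. Section 5 gives the lower bounds and the formal theorems. The remaining proofs are in the appendices.

## 2 Technical Overview

**A Cubic Law for Signed Clusters.** The inequality of Xu and Du relies on the fact that positive neurons cannot cancel. With signed weights it fails for individual neurons. It remains true for the total weight of a cluster, with the angle replaced by the distance from the cluster to all other neurons. We apply this at every node of a tree built from the pairwise distances.

**Where the Constants Come From.** Three neurons at spacing $\delta$ can cancel outside a thin wedge, leaving a function of squared norm of order $\delta^3$. With bounded weights, such a function can fit noise only if $\delta\gtrsim N^{-1/3}$. There are about $N^{(d-1)/3}$ nearly orthogonal positions for it. The best of $Q$ nearly orthogonal directions reduces the residual sum of squares by about $2\log Q$, which gives $\kappa_d\log N$.

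One redundant neuron can also form a wedge, by splitting a teacher neuron. Its position is then fixed, but it can choose among about $\log N$ scales. This gives $2\log\log N$.

**Ruling Out Better Configurations.** The main difficulty is to show that nested clusters at several scales cannot do better. We write each residual as a sum of wedge functions, none much larger than the residual itself. An isolated pair of neurons contributes neither a new scale nor a new position. Counting the other nodes of the tree gives the coefficients in (1).

## 3 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Gaussian $L^2$ norm and inner product, and $\|g\|_N^2=\frac1N\sum_ig(x_i)^2$. Constants $c,C>0$ may depend on $d,n,B$, and on the teacher when a fixed non-degenerate teacher is assumed.

Let $\operatorname{Cov}(A,\eta)$ be the covering number of $A$ by $\|\cdot\|$-balls of radius $\eta$. Requiring the centers to lie in $A$ costs a factor two in the radius. A grid on the parameters gives the *crude net*: for $0<\eta<1$, a set of at most $(C/\eta)^C$ members of the class that approximates every member pointwise within $\eta|x|$.

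**Training Gain.** For $h=f-f^*$, define
$$\Gamma(f):=\sum_i(Y_i-f^*(x_i))^2-\sum_i(Y_i-f(x_i))^2=2X(h)-N\|h\|_N^2,\qquad X(h):=\sum_i\xi_ih(x_i).$$
This is twice the log-likelihood ratio, and least squares maximizes it.

**Definition 3 (Non-degeneracy).** A teacher $f^*=\sum_{j=1}^mc_j^*[v_j^\top x]_+$ with unit vectors $v_j$ is *non-degenerate* if $m\ge1$, $0<|c_j^*|<B$, and $v_i\ne\pm v_j$ for $i\ne j$. When the class is $\mathcal F_n^+$, we also require $c_j^*>0$.

**Charts.** Let $h$ be a sum of $p\le2n$ neurons $c_l[u_l^\top x]_+$ with $|c_l|\le B$. By compactness, there is a fixed finite set of unit vectors that always contains some $e$ with $|e^\top u_l|\ge c$ for all $l$. Write $x=te+y$ with $y\in e^\perp$. Since $[-s]_+=[s]_+-s$,
$$h(x)=\sum_{l=1}^pa_l[t+z_l^\top y]_++b^\top x,\qquad a_l=c_l|e^\top u_l|,\quad z_l=\frac{u_l}{e^\top u_l}-e.\tag{2}$$
The points $z_l\in e^\perp$ satisfy $|z_l|\le C$, and they may coincide. When $h=f-f^*$, we call them student points or teacher points according to their origin.

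## 4 Proof Overview: Upper Bounds

### 4.1 The Cubic Law

For a nonempty $S\subseteq\{1,\dots,p\}$ with a representative $z_S\in\{z_l:l\in S\}$, put
$$M_S=\sum_{l\in S}a_l,\qquad D_S=\sum_{l\in S}a_l(z_l-z_S).$$

**Lemma 4 (Cubic Law for Clusters).** *Let $S$ be a proper subset whose points have diameter at most $p\delta$ and distance at least $\delta>0$ from all other points. For any choice of representative,*
$$\delta^3M_S^2+\delta|D_S|^2\le C\|h\|^2.$$

### 4.2 Wedge Decomposition

Start with $p$ singletons and repeatedly merge two clusters at minimal distance. This is single-linkage clustering, and it produces a binary tree. We call its $p-1$ merged clusters *nodes*. The *height* $\delta_\nu$ of a node $\nu$ is the distance between its children.

Heights do not decrease toward the root. The diameter of $\nu$ is at most $p\delta_\nu$, and each child is at distance exactly $\delta_\nu$ from its complement. Thus Lemma 4 applies to each child with $\delta=\delta_\nu$. A node with exactly two points is a *pair*.

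Let each node inherit the representative of one child $S'$, and call the other child $S$. Define
$$\psi_\nu=\big(M_S(t+z_S^\top y)+D_S^\top y\big)\big(\mathbb 1\{t+z_S^\top y\ge0\}-\mathbb 1\{t+z_{S'}^\top y\ge0\}\big).\tag{3}$$
This function vanishes when $\delta_\nu=0$.

**Lemma 5 (Wedge Decomposition).** *We have $h=\psi_0+\sum_\nu\psi_\nu$, where*
$$\psi_0=(P^\top x)\mathbb 1\{t+z_{\rm root}^\top y\ge0\}+b^\top x,\qquad |P|+|b|\le C\|h\|.$$
*For each node of positive height:*

*(a) $\delta_\nu|M_S|+|D_S|\le C\|h\|\delta_\nu^{-1/2}$ and $\|\psi_\nu\|\le C\|h\|$.*

*(b) $\|\psi_\nu\|\le C\delta_\nu^{3/2}\sum_{l\in\nu}|a_l|$.*

*(c) If $\nu$ is a pair with parent $\nu'$, then $\|\psi_\nu\|\le C\|h\|(\delta_\nu/\delta_{\nu'})^{1/2}$.*

*Moreover,*
$$|h(x)|\le C\|h\|^{2/3}|x|\quad\text{for all }x.\tag{4}$$

### 4.3 Local Entropy

**Theorem 6 (Local Entropy).** *There is $r_0>0$ such that, for $0<r\le r_0$ and $0<\epsilon<1$,*
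$$\log\operatorname{Cov}\big(\{f\in\mathcal F:\|f-f^*\|\le r\},\epsilon r\big)\le\kappa_dJ\log\frac1r+q\log\log\frac1r+C\log\frac C\epsilon\tag{5}$$
*in each of the following cases.*

| Case | $\mathcal F$ | Center $f^*$ | $J$ | $q$ |
|---|---|---|---|---|
| (i) | $\mathcal F_n$, $n\ge2$ | any member of $\mathcal F_n$ | $\lfloor n/3\rfloor$ | $2n$ |
| (ii) | $\mathcal F_n$ | non-degenerate, $k=n-m\ge1$ | $\lfloor k/3\rfloor$ | $k$ |
| (iii) | $\mathcal F_n^+$ | non-degenerate, $k=n-m\ge1$ | $0$ | $k$ |

*In case (i), the constants do not depend on $f^*$.*

The first term in (5) pays for $J$ positions at resolution $r^{2/3}$. The second pays for $q$ scales.

### 4.4 From Entropy to Risk

Inequality (4) prevents the relevant functions from concentrating on a few samples. This lets us pass between empirical and population norms without losing a constant factor.

**Lemma 7 (Empirical Norms).** *For large $N$, each statement below holds with probability at least $1-e^{-N^c}$.*

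*(a) Fix a family of at most $N^C$ nonzero, positively $1$-homogeneous functions with $|g(x)|\le CN^{1/3}\|g\||x|$. All its members satisfy $\big|\|g\|_N^2/\|g\|^2-1\big|\le N^{-1/8}$.*

*(b) We have $\frac1N\sum_i|x_i|^2\le2d$, and every $g\in\mathcal F_n-\mathcal F_n$ satisfies*
$$\big|\|g\|_N-\|g\|\big|\le N^{-1/8}\|g\|+CN^{-2/3}.$$

**Proposition 8 (Gain Upper Bound).** *In cases (ii) and (iii), let $\tau(f)=\sqrt{N/\rho_N}\,\|f-f^*\|$. There is a sequence $\eta_N\to0$ such that, with probability tending to one, all $f\in\mathcal F$ satisfy*
$$\Gamma(f)/\rho_N\le1-(1-\tau(f))^2+\eta_N(1+\tau(f)^2).\tag{6}$$

## 5 Proof Overview: Lower Bounds

### 5.1 Case Study

Two constructions attain the upper bounds. Write $x=te+y$, and let $y_1$ be the coordinate along a fixed unit vector in $e^\perp$.

**Case 1: Tents.** Three signed neurons form the function
$$\begin{aligned}\phi_z&=[t+z^\top y+\delta y_1]_+-2[t+z^\top y]_++[t+z^\top y-\delta y_1]_+\\&=\big[\delta|y_1|-|t+z^\top y|\big]_+.\end{aligned}$$
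The *tent dictionary* takes $\delta=N^{-1/3}\log N$, with $z$ ranging over a maximal $(\delta\log N)$-separated subset of the unit ball of $e^\perp$.

**Case 2: Splits.** Take $e=v_1$, and for $|\delta|\le1$ set
$$s_\delta=(t+\delta y_1)\big(\mathbb 1\{t+\delta y_1\ge0\}-\mathbb 1\{t\ge0\}\big).$$
If $\sum_{j=0}^kb_j=c_1^*$ and $\sum_{j=0}^kb_j\delta_j=0$, then
$$\sum_{j=0}^kb_j[t+\delta_jy_1]_+-c_1^*[t]_+=\sum_{j=0}^kb_js_{\delta_j}.\tag{7}$$
The symmetric case with two students is the slowly converging example of Xu and Du. We use very unequal weights, so that the scales can be chosen separately. The *split dictionary* consists of the $s_\delta$ with $\delta=(\log N)^{-j}\ge N^{-1/4}$, $j=1,2,\dots$.

**Lemma 9 (Near Orthogonality).** *We have $\|\phi_z\|^2\asymp\delta^3$ and $\|s_\delta\|^2\asymp|\delta|^3$. Let $g_1,\dots,g_Q$ be either dictionary, normalized so that $\|g_i\|=1$. Then*
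$$|g_i(x)|\le CN^{1/6}|x|,\qquad\max_{i\ne j}|\langle g_i,g_j\rangle|\to0.$$
*The number $\lambda^2:=2\log Q$ is $(\kappa_d+o(1))\log N$ for tents and $(2+o(1))\log\log N$ for splits.*

**Proposition 10 (Gain Lower Bound).** *In cases (ii) and (iii), $\sup_{\mathcal F}\Gamma\ge(1-o_P(1))\rho_N$.*

### 5.2 Main Theorems

**Theorem 11 (Least Squares).** *Let $\mathcal F$ be $\mathcal F_n$ or $\mathcal F_n^+$, and let $f^*$ be non-degenerate with $m<n$. Suppose $\hat f\in\mathcal F$ satisfies $\Gamma(\hat f)\ge\sup_{\mathcal F}\Gamma-o_P(\rho_N)$. Then, in probability,*
$$\frac{N\|\hat f-f^*\|^2}{\rho_N}\to1\qquad\text{and}\qquad\frac{\Gamma(\hat f)}{\rho_N}\to1.$$

*Proof.* Proposition 10 and (6) give $(1-\tau(\hat f))^2\le o_P(1)+\eta_N(1+\tau(\hat f)^2)$. Hence $\tau(\hat f)\to1$ in probability. The same two bounds then give the second limit. ∎

The theorem also covers maximum a posteriori estimation under any fixed prior with bounded log-density on the parameter set.

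**Theorem 12 (Minimax Risk).** *For every $n\ge1$,*
$$\inf_{\hat f}\sup_{f^*\in\mathcal F_n}\mathbb E\|\hat f-f^*\|^2=\big(\kappa_d\lfloor n/3\rfloor+o(1)\big)\frac{\log N}N,$$
*where the infimum is over all estimators with values in $L^2$.*

**Corollary 13 (Width Selection).** *Let $f^*$ be non-degenerate, and fix $\bar n\ge m+3$ and $\gamma>0$. Choose $\hat n\le\bar n$ to minimize the residual sum of squares over $\mathcal F_n$ plus $\gamma n\log N$. With probability tending to one, $\hat n=m$ if $\gamma>\kappa_d/3$, and $\hat n\ge m+3$ if $\gamma<\kappa_d/3$.*

*Proof.* The teacher has $m$ distinct kink hyperplanes, so it is at positive distance from the compact class $\mathcal F_{m-1}$. By (6), the gain on that class is at most $-cN$ with probability tending to one.

For $n\ge m$, the maximal gain is $\kappa_d\lfloor(n-m)/3\rfloor\log N+o_P(\log N)$. This is Theorem 11 when $n>m$. For $n=m$ it follows from $f^*\in\mathcal F_m\subset\mathcal F_{m+1}$. Comparing these gains with the penalties proves both claims. ∎

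## A Geometry of the Residual

### A.1 Proof of Lemma 4

For fixed $y$, the kinks of $t\mapsto h(te+y)$ are at $t_l=-z_l^\top y$. For any $w\ne0$, the set where $|w^\top y|\le\zeta|w|$ fills at most a fraction $C\zeta$ of the unit ball of $e^\perp$. Hence, for a small constant $\zeta$, there is a set $U$ filling at least half of that ball on which
$$|t_l-t_{l'}|\ge\zeta\delta\qquad(l\in S,\ l'\notin S).$$

Fix a smooth $\chi_0$ supported in $(-1,1)$ with $\chi_0(0)=1$. For $y\in U$, put
$$\chi(t)=1-\prod_{l\in S}\Big(1-\chi_0\Big(\frac{t-t_l}{\zeta\delta}\Big)\Big).$$
Then $\chi(t_l)=\mathbb 1\{l\in S\}$ and $|\chi^{(j)}|\le C\delta^{-j}$ for $j\le2$. The support of $\chi$ lies in $\{|t+z_S^\top y|\le C\delta\}$, and so in a fixed bounded interval $I$.

By (2), $\int h\varphi''\,dt=\sum_la_l\varphi(t_l)$ for every smooth, compactly supported $\varphi$. We make two choices.

- For $\varphi=\chi$, the right side is $M_S$, and $\int(\varphi'')^2\le C\delta^{-3}$.
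- For $\varphi=(t+z_S^\top y)\chi$, the right side is $-D_S^\top y$, and $\int(\varphi'')^2\le C\delta^{-1}$.

The Cauchy–Schwarz inequality gives
$$\delta^3M_S^2+\delta(D_S^\top y)^2\le C\int_Ih(te+y)^2\,dt.$$
Integrate over $U$. The slab estimate above gives $\int_U(D_S^\top y)^2dy\ge c|D_S|^2$. The Gaussian density is bounded below on $I\times U$, so the right side integrates to at most $C\|h\|^2$. ∎

### A.2 Proof of Lemma 5

For a cluster $S$, let
$$G_S=\Big(\sum_{l\in S}a_l(t+z_l^\top y)\Big)\mathbb 1\{t+z_S^\top y\ge0\}.$$
For a singleton this is the neuron itself. At a node, $G_S+G_{S'}-G_\nu=\psi_\nu$. Telescoping gives the decomposition, with $\psi_0=G_{\rm root}+b^\top x$.

Put $A_\nu=\delta_\nu|M_S|+|D_S|$. The indicators in (3) differ only when $|t+z_S^\top y|\le p\delta_\nu|y|$. Given $y$, this event has probability at most $C\delta_\nu|y|$. Therefore
$$|\psi_\nu(x)|\le CA_\nu|x|,\qquad\|\psi_\nu\|\le CA_\nu\delta_\nu^{1/2}.\tag{8}$$
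Lemma 4 gives $A_\nu\le C\|h\|\delta_\nu^{-1/2}$, which proves (a). The direct bound $A_\nu\le C\delta_\nu\sum_{l\in\nu}|a_l|$ proves (b).

For (c), let $\nu=\{l,l'\}$. Apply Lemma 4 to $\nu$ at scale $\delta_{\nu'}$, once with each point as representative. This gives $(|a_l|+|a_{l'}|)\delta_\nu\le C\|h\|\delta_{\nu'}^{-1/2}$. Now use (b).

By (a) and the triangle inequality, $\|\psi_0\|\le C\|h\|$. Since $\|\psi_0\|^2=\frac12(|P+b|^2+|b|^2)$, we obtain $|P|+|b|\le C\|h\|$.

Finally, the weights are bounded, so
$$A_\nu\le C\min\{\|h\|\delta_\nu^{-1/2},\delta_\nu\}\le C\|h\|^{2/3}.$$
Together with (8) and $\|h\|\le C$, this proves (4). ∎

## B Proof of Theorem 6

There are finitely many charts, so it suffices to cover the residuals $h=f-f^*$ that use one given chart. The teacher points are then fixed. We have $p=2n$ in case (i) and $p=n+m$ otherwise. In all cases $p\ge3$, so every pair has a parent.

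In this proof, $a\lesssim b$ means $a\le(C/\epsilon)^Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$. Put $s=r^{2/3}$.

Call a node *active* if $\|\psi_\nu\|>\epsilon r/(2p)$. Dropping the other nodes changes $h$ by at most $\epsilon r/2$. Lemma 5(b) and (c) give
$$\delta_\nu\gtrsim s\ \text{ for active }\nu,\qquad\delta_\nu\approx\delta_{\nu'}\ \text{ for an active pair with parent }\nu'.\tag{9}$$

**Step 1: Partners.** In cases (ii) and (iii), the teacher points have coefficients $|a_l|\ge c$ and mutual distances at least $c$. Apply Lemma 4 to a single teacher point. Its nearest other point must be within distance $Cs$. If $r_0$ is small, that point is a student, and distinct teachers get distinct students. We call these $m$ students *partners*.

**Step 2: Scales.** We construct a list $\mathcal D$, consisting of $1$ and at most $q$ dyadic numbers in $[s,1]$, such that every active node has $\delta_\nu\approx\delta$ for some $\delta\in\mathcal D$. To *record* a height means to add the nearest dyadic number in $[s,1]$ to the list.

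In case (i), record all heights.

In cases (ii) and (iii), call a node a *bridge* if both its children contain teacher points. There are exactly $m-1$ bridges, and their heights are at least $c$. By Step 1, the parents of the $m$ teacher leaves have diameter at most $Cs$. For small $r_0$ they are disjoint, and each contains a pair that is not a bridge. The number of nodes that are neither bridges nor pairs is therefore at most
$$(n+m-1)-(m-1)-m=k.$$
Record their heights. Bridges have height comparable to $1$. An active pair has height comparable to that of its parent by (9), and the parent is not a pair. So $\mathcal D$ has the required property.

**Step 3: Positions.** Fix an $s$-net of the bounded chart region, with at most $Cs^{-(d-1)}$ points. We construct a list $\mathcal Z$, consisting of the teacher points and at most $J$ net points, such that every active node $\nu$ lies within distance $\lesssim\delta_\nu$ of a member of $\mathcal Z$.

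*Cases (i) and (ii).* Call a node *large* if it has at least three points. The minimal large nodes are disjoint. Those containing a teacher point, or a partner in case (ii), are already within $Cs$ of a teacher point. Each remaining one contains at least three students, none of them partners in case (ii). There are thus at most $J$ remaining ones. For each, add to $\mathcal Z$ a net point within $s$ of it.

By (9), every active $\nu$ is contained in a large node of height $\approx\delta_\nu$. That node contains a minimal large node. Since $s\lesssim\delta_\nu$, the distance from $\nu$ to $\mathcal Z$ is $\lesssim\delta_\nu$.

*Case (iii).* We add no net points. Suppose an active node $\nu$ contains no teacher point. Let $S\supseteq\nu$ be the largest node without teacher points, and let $\delta'$ be the height of its parent. All coefficients in $S$ are nonnegative, so Lemma 4 gives
$$\sum_{l\in S}|a_l|=M_S\le Cr(\delta')^{-3/2}.$$
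Lemma 5(b) then gives $\|\psi_\nu\|\le Cr(\delta_\nu/\delta')^{3/2}$, so $\delta_\nu\approx\delta'$. The parent of $S$ contains a teacher point, which is within $p\delta'$ of $\nu$.

**Step 4: Covering.** By Steps 2 and 3 and Lemma 5(a), each active term (3) has some $z\in\mathcal Z$ and $\delta\in\mathcal D$ for which the rescaled parameters
$$\frac{z_S-z}\delta,\qquad\frac{z_{S'}-z}\delta,\qquad\frac{\delta^{3/2}M_S}r,\qquad\frac{\delta^{1/2}D_S}r$$
are bounded by $K=(C/\epsilon)^C$.

Compare two such parameter vectors at distance at most $\eta\le1$. Both functions vanish outside $\{|t+z^\top y|\le K\delta|y|\}$. On this set, their linear factors are at most $CK^2r\delta^{-1/2}|y|$ in size and differ by at most $CK\eta r\delta^{-1/2}|y|$. Given $y$, their indicator factors differ with probability at most $C\eta\delta|y|$. The two functions are therefore within $CK^2\eta^{1/2}r$ in $L^2$.

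For fixed $(z,\delta)$, these terms can thus be covered at radius $\epsilon r/(2p)$ by $(C/\epsilon)^C$ functions. The same argument covers $\psi_0$, using $|P|+|b|\le Cr$.

There are at most $(C\log\frac1r)^q$ choices of $\mathcal D$ and $Cs^{-(d-1)J}=Cr^{-\kappa_dJ}$ choices of $\mathcal Z$. Given the lists, there are at most $C$ ways to assign their members to the terms. Multiplying these counts proves (5). ∎

## C Least Squares

We use the standard forms of Bernstein's inequality, Dudley's chaining bound, Gaussian concentration and Slepian's comparison; see Boucheron, Lugosi and Massart (2013).

### C.1 Proof of Lemma 7

(a) Write $x=|x|\omega$, where $|x|$ and $\omega$ are independent. The variable $Z=g(x)^2/\|g\|^2$ has mean one. For $j\ge2$, homogeneity gives
$$\mathbb EZ^j=\mathbb E|x|^{2j}\,\frac{\mathbb Eg(\omega)^{2j}}{\|g\|^{2j}}\le j!\,(CN^{2/3})^{j-1}.$$
By Bernstein's inequality, its sample mean deviates by more than $N^{-1/8}$ with probability at most $2\exp(-cN^{1/12})$. Take a union bound.

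(b) The first assertion is a $\chi^2$ tail bound. Using the crude net, approximate $g$ within $|x|/N$ by one of $N^C$ functions $g_0\in\mathcal F_n-\mathcal F_n$. If $\|g_0\|\ge1/N$, then (4) shows that (a) applies to $g_0$. Otherwise (4) gives $|g_0(x)|\le CN^{-2/3}|x|$. Either case implies the claim. ∎

### C.2 Proof of Proposition 8

Condition on a design satisfying Lemma 7(b). Then $X$ is a centered Gaussian process with metric $\sqrt N\|\cdot\|_N$. For integers $j\ge1$, let
$$H_j=\{f-f^*:f\in\mathcal F,\ \|f-f^*\|\le j/\sqrt N\}.$$
On $H_j$, the standard deviation of $X$ is at most $(1+o(1))j$. All $o(1)$ terms in this proof are uniform in $j$.

Let $L_N$ be the sum of the first two terms of (5) at $r=N^{-1/2}$. In each case of (1), $2L_N=(1+o(1))\rho_N$.

For $0<\epsilon<1$, the logarithm of the covering number of $H_j$ at radius $\epsilon j$ in the Gaussian metric is at most $L_N+C\log(C/\epsilon)$. When $\epsilon\ge N^{-1/7}$ and $j/\sqrt N\le r_0$, this follows from Theorem 6 and Lemma 7(b), because $N^{-2/3}=o(N^{-1/7-1/2})$. In the remaining cases the crude net suffices.

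Chaining from a net of radius $\epsilon j$ gives
$$\mathbb E_\xi\sup_{H_j}X\le(1+o(1))j\sqrt{2L_N+C\log(C/\epsilon)}+Cj\int_0^\epsilon\sqrt{L_N+C\log(C/u)}\,du.$$
With $\epsilon=1/L_N$, the right side is $(1+o(1))j\sqrt{\rho_N}$.

By Gaussian concentration, the supremum exceeds its mean by $j(\sqrt j+\rho_N^{1/4})$ with probability at most $\exp(-(j+\sqrt{\rho_N})/4)$. These probabilities sum over $j$ to $o(1)$.

Put $T=\sqrt N\|f-f^*\|$ and take $j=\lfloor T\rfloor+1$. With probability tending to one, for all $f\in\mathcal F$,
$$\Gamma(f)\le(2+o(1))(T+1)\sqrt{\rho_N}+2(T+1)^{3/2}-(1-o(1))T^2+1.$$
Substitute $T=\tau(f)\sqrt{\rho_N}$ and use $\rho_N\to\infty$ to obtain (6). ∎

### C.3 Proof of Lemma 9

For fixed $y$, the Lebesgue integrals in $t$ of $\phi_z^2$ and $s_\delta^2$ are $\frac23\delta^3|y_1|^3$ and $\frac13|\delta|^3|y_1|^3$. The Gaussian density is bounded above everywhere and bounded below on bounded sets. This proves the norm estimates.

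Both functions are bounded by $|\delta||x|$. Both dictionaries use only $\delta\ge N^{-1/3}$, so the pointwise bound follows.

If $\phi_z\phi_{z'}\ne0$, then $|(z-z')^\top y|\le2\delta|y|$. This is a condition on the direction of $y$, and it has probability at most $C\delta/|z-z'|$. Integrating first in $t$, we obtain
$$0\le\langle\phi_z,\phi_{z'}\rangle\le C\delta^3\frac{\delta}{|z-z'|}\le\frac{C\delta^3}{\log N}.$$
For $0<\delta'<\delta$, the support of $s_{\delta'}$ in $t$ has length $\delta'|y_1|$. Thus $0\le\langle s_\delta,s_{\delta'}\rangle\le C\delta(\delta')^2$. After normalization this is at most $C(\delta'/\delta)^{1/2}\le C(\log N)^{-1/2}$.

Finally, $Q\asymp(N^{1/3}/\log^2N)^{d-1}$ for tents, and $Q\asymp\log N/\log\log N$ for splits. ∎

### C.4 Proof of Proposition 10

Use tents with $\ell=\lfloor k/3\rfloor$ in the first case of (1), and splits with $\ell=k$ in the second. In both cases $\ell\lambda^2=(1+o(1))\rho_N$.

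Apply Lemma 7(a) to the functions $g_i$ and $g_i\pm g_j$, $i\neq j$. With probability tending to one, the empirical Gram matrix is entrywise within $o(1)$ of the identity. Given the design, it is the covariance matrix of the scores $X(g_i)/\sqrt N$.

Choose $\ell$ disjoint groups of $\lfloor Q/\ell\rfloor$ indices, and let $i_j$ maximize the score in group $j$. After normalizing the variances, Slepian's comparison with an equicorrelated Gaussian vector shows that each maximum is at least $(1-o_P(1))\lambda$. For $h=\lambda N^{-1/2}\sum_jg_{i_j}$, this gives
$$N\|h\|_N^2=(\ell+o_P(1))\lambda^2,\qquad2X(h)-N\|h\|_N^2\ge(\ell-o_P(1))\lambda^2.\tag{10}$$

**Tents.** The function $h$ uses $3\ell\le k$ neurons, with coefficients $O(\lambda N^{-1/2}\delta^{-3/2})=o(1)$. Hence $f^*+h\in\mathcal F_n$ for large $N$, and (10) proves the claim.

**Splits.** Write $h=\sum_{j=1}^kb_js_{\delta_j}$. Then
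$$0<b_j\le C\lambda N^{-1/2}\delta_j^{-3/2}\le C\lambda N^{-1/8}.$$
Set $b_0=c_1^*-\sum_{j\ge1}b_j$ and $\delta_0=-\sum_{j\ge1}b_j\delta_j/b_0$. We have $b_0\to c_1^*$ and $|\delta_0|\le C\lambda N^{-3/8}$. Let $R=b_0s_{\delta_0}$. By (7) and non-degeneracy, $f^*+h+R\in\mathcal F$ for large $N$.

The remainder satisfies $N\|R\|^2\le C\lambda^3N^{-1/8}$. It is one of at most $Q^k\le(\log N)^k$ deterministic functions. Markov's inequality and a union bound give $|X(R)|\le1$ and $N\|R\|_N^2\le1$ with probability tending to one. Adding $R$ therefore changes the gain in (10) by $O_P(\lambda)=o_P(\rho_N)$. ∎

## D Proof of Theorem 12

Put $J=\lfloor n/3\rfloor$.

### D.1 Lower Bound

Assume $J\ge1$, since otherwise there is nothing to prove. We adapt the spike prior from sparse estimation (Donoho and Johnstone, 1994).

Take $J$ disjoint groups of $\lfloor Q/J\rfloor$ normalized tents. Draw an independent uniform index $I_j$ from each group. Fix $0<\theta<1$, and let
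$$f^*=\theta\lambda N^{-1/2}\sum_{j=1}^Jg_{I_j}.$$
As in Appendix C.4, $f^*\in\mathcal F_n$ for large $N$.

Given an estimator, let $F$ be the projection of $\sqrt N\hat f/(\theta\lambda)$ onto the $L^2$ ball of radius $2\sqrt J$. This ball contains every rescaled target, so projection does not increase the error. By Lemma 9,
$$\Big\|F-\sum_jg_{I_j}\Big\|^2\ge J-o(1)-2\sum_j\langle F,g_{I_j}\rangle.\tag{11}$$

Fix $\eta>0$ and let $\Lambda=\{i:\langle F,g_i\rangle>\eta\}$. Near orthogonality gives
$$\eta|\Lambda|\le2\sqrt J\,\big(|\Lambda|+o(1)|\Lambda|^2\big)^{1/2},$$
so $|\Lambda|\le8J/\eta^2$ for large $N$.

Condition on all indices except $I_j$. Let $\mathbb P_i$ be the law of the data when $I_j=i$, and let $\mathbb P_0$ be the law with that tent removed. Under $\mathbb P_i$, given the design, $\log(d\mathbb P_i/d\mathbb P_0)$ has law $\mathcal N(v/2,v)$ with $v=\theta^2\lambda^2\|g_i\|_N^2$. By Lemma 7(a), it equals $(\theta^2+o_P(1))\log Q$, uniformly in the indices. Since $\theta^2<\theta$,
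$$\mathbb P_i(i\in\Lambda)\le o(1)+Q^\theta\,\mathbb P_0(i\in\Lambda).$$
Averaging over the group gives $\mathbb P(I_j\in\Lambda)\le o(1)+C\eta^{-2}Q^{\theta-1}\to0$.

Since $\|F\|\le2\sqrt J$, the expectation of (11) is at least $J(1-2\eta)-o(1)$. The Bayes risk is therefore at least
$$\big(J(1-2\eta)-o(1)\big)\,\theta^2\lambda^2/N.$$
Use $\lambda^2=(\kappa_d+o(1))\log N$, then let $\eta\to0$ and $\theta\to1$.

### D.2 Upper Bound

Since $\mathcal F_1\subset\mathcal F_2$, we may assume $n\ge2$. All estimates below are uniform over $f^*\in\mathcal F_n$.

**Step 1: Localization.** Use the first $N_0=\lceil N/\log N\rceil$ samples to compute the least squares estimator $f_0$ over the crude net of precision $1/N$. Put $r=N^{-1/2}\log^2N$.

On the event of Lemma 7(b) for these samples, any net point $g$ with $\|g-f^*\|>r$ has $N_0\|g-f^*\|_{N_0}^2\ge\frac12\log^3N$. For a net point approximating $f^*$, the same quantity is $o(1)$. A Gaussian tail bound shows that $g$ fits the data at least as well as that point with probability at most $\exp(-c\log^3N)$. A union bound gives $\mathbb P(\|f_0-f^*\|>r)\le N^{-2}$ for large $N$.

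Condition on $f_0$. Let $\mathcal G$ be a net of $\{f\in\mathcal F_n:\|f-f_0\|\le r\}$, contained in that set, with radius $N^{-1/2}(\log N)^{-4}$. By Theorem 6(i), we can take
$$\log|\mathcal G|\le\tfrac12\kappa_dJ\log N+O(\log\log N).\tag{12}$$

**Step 2: Estimation on the Net.** Use the remaining $N_1=N-N_0$ samples. Suppose the true function $g$ is drawn from an arbitrary prior on $\mathcal G$.

We use the identity of Guo, Shamai and Verdú (2005). If a random vector $V$ with finite second moment is observed as $\sqrt\gamma\,V+\xi$, with $\xi$ independent standard Gaussian noise, then the mutual information has derivative $\frac12\operatorname{mmse}(\gamma)$ in $\gamma$. The minimum mean-square error is nonincreasing in $\gamma$, so $\operatorname{mmse}(1)$ is at most twice the information at $\gamma=1$.

Apply this, given the design, to $V=(g(x_i))_i$. The information is at most $\log|\mathcal G|$. If $g'$ is a conditionally independent draw from the posterior, we obtain
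$$\tfrac12N_1\,\mathbb E\|g-g'\|_{N_1}^2\le2\log|\mathcal G|.$$
The population risk of the posterior mean is $\frac12\mathbb E\|g-g'\|^2$. Lemma 7(b) applies to $g-g'$. By (12), the Bayes risk under every prior is therefore at most $(\kappa_dJ+o(1))\log N/N$.

For a finite parameter set, the minimax risk equals the supremum of the Bayes risks (Ferguson, 1967, Chapter 2). Hence some estimator $\hat f$, with values in the convex hull of $\mathcal G$, satisfies this bound at every $g\in\mathcal G$.

**Step 3: Removing the Discretization.** Suppose $\|f^*-f_0\|\le r$, and let $g\in\mathcal G$ be nearest to $f^*$. By Pinsker's inequality, the laws of the remaining samples under $f^*$ and $g$ are within total variation $(\log N)^{-4}$.

The loss of $\hat f$ is at most $4r^2=4\log^4N/N$, so changing the law changes the risk by $O(1/N)$. Changing the target from $g$ to $f^*$ changes the loss by at most $4r\|g-f^*\|=o(1/N)$. The failure event of Step 1 contributes $O(N^{-2})$, because the convex hull of $\mathcal F_n$ is bounded in $L^2$. The risk is therefore at most $(\kappa_dJ+o(1))\log N/N$, which matches Appendix D.1. ∎
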